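\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LT}{\ensuremath{\mathrm{3LQST}_0^R}}
\newcommand{\LS}{\ensuremath{\mathrm{3LQS}^R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mach}{\mathfrak{A}}
\newcommand{\col}[1]{A_{\mathrm{#1}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}

\title{The cost of eliminating finite enumerations from a three-sorted
fragment of set theory with restricted quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a formula of the three-sorted fragment \LT{} may grow
when it is rewritten as an equivalent formula without finite enumerations,
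with no new free variables and under the same restriction on quantifiers.
For the unordered Cartesian product of $n$ sets, whose known enumeration-free
formula has more than exponential length, the optimal length is
$\Theta(n^2)$; here the lower bound holds even if new variables are allowed.
In general, the cost depends on where the enumerations occur. For formulae of
length $L$ in two syntactic classes, the worst case is $\Theta(L^3)$ and
$2^{\Theta(L)}$, respectively. Outside these classes there is no recursive
bound, and the existence of an enumeration-free equivalent is undecidable,
already for formulae whose only enumeration is one occurrence of a singleton
$\{z\}$.

\medskip\noindent
\emph{Keywords:} computable set theory, restricted quantification, finite
enumerations, unordered Cartesian product, succinctness, definability.
\end{abstract}

\section{Introduction}

Computable set theory has produced many decidable collections of
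set-theoretic formulae, or \emph{syllogistics} \cite{CFO89}. When one of them
extends another by an operator, it is natural to ask when that operator can be
eliminated, and at what cost in length.

We study this question for stratified syllogistics, which have separate sorts
for individuals, sets, and possibly collections of sets. A two-sorted language
was decided in \cite{FO78}, and a three-sorted one with singleton, powerset,
and general union in \cite{CC93}. Cantone and Nicolosi-Asmundo introduced
restricted quantifiers over individuals and sets in the fragment \LS{}
\cite{CN13}. In \cite{CN15} they proved a small model property, and hence
decidability, for its extension \LT{} with finite enumerations
$\{x_1,\ldots,x_k\}$. Their main example of the benefit of enumerations is the
unordered Cartesian product
\[
X_1\otimes\cdots\otimes X_n=
\big\{\{x_1,\ldots,x_n\}:x_1\in X_1,\ldots,x_n\in X_n\big\}.
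\]
They express the literal $A=X_1\otimes\cdots\otimes X_n$ in length $O(n)$ with
an enumeration. Their enumeration-free formula has length $\Omega(nB_n)$,
where $B_n$ is the $n$th Bell number, and they describe the difference as an
exponential saving. This compares two particular formulae. We know of no
published lower bound for arbitrary enumeration-free ones.

In this paper we show that the saving for the product is exactly quadratic.
Hall's theorem gives an enumeration-free formula of length $O(n^2)$. For
$n\geq3$, every such formula has length at least $n(n-1)$, even if it uses
auxiliary variables of all three sorts.

We then show that enumerations save much more on other constructs. A
\emph{translation} of a \LT-formula is an equivalent enumeration-free
\LT-formula with no new free variables. Call an equation
$\{x_1,\ldots,x_k\}=Y$ \emph{local} if it is in the scope of no set
quantifier, or of the set quantifier $(\forall Y)$ only. Call it
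\emph{parametric} if it is in the scope of a set quantifier and $Y$ is free.
For formulae of length $L$, the shortest translation has the following
worst-case length.
\begin{center}
\begin{tabular}{l|l|l}
\emph{atoms containing enumerations}&\emph{length}&\emph{Theorem}\\ \hline
local equations&$\Theta(L^3)$&\ref{thm:cubic}\\
local and parametric equations&$2^{\Theta(L)}$&\ref{thm:exp}\\
one atom $\{z\}=Z_1$, under $(\forall Z_1)(\forall Z_2)$
  &no recursive bound&\ref{thm:nonrec}\\
one atom $\{z\}\in A$&no recursive bound&\ref{thm:nonrec}
\end{tabular}
\end{center}
In the first two rows a translation always exists. The last two rows cover the
simplest instances of the two remaining kinds of atoms with enumerations.
There the entry refers to the formulae that have a translation, and having one
is undecidable, although equivalence of formulae is decidable.

Non-recursive gaps in succinctness go back to Meyer and Fischer \cite{MF71},
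and we derive ours from undecidability in the manner of Hartmanis
\cite{Har80}. The work closest in method is that of Kuijer, Tan, Wolter, and
Zakharyaschev \cite{KTWZ25}, who use the indistinguishability of two
structures to drive a counter machine. They obtain the undecidability of
separating two formulae with counting by a counting-free one, while
definability remains decidable for the modal logics they consider. Our
reduction uses the same general idea, but reaches definability itself.

Section~\ref{sec:lang} recalls the languages, and Section~\ref{sec:types}
collects three tools for lower bounds. The product is treated in
Section~\ref{sec:prod}, and local and parametric equations in
Section~\ref{sec:eq}. Section~\ref{sec:undec} contains the undecidability
result. We close with some questions in Section~\ref{sec:concl}.

\section{The language \LT{} and its subfragment \LS}\label{sec:lang}

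There are individual variables $x,y,z,\ldots$, set variables $X,Y,Z,\ldots$,
and collection variables $A,B,\ldots$. An interpretation $\M=(D,M)$ assigns to
them, respectively, elements of a nonempty domain $D$, subsets of $D$, and
collections of subsets of $D$. When $\M$ is understood, we write a variable
for its value. The atoms of level $0$ are
\[
x=y,\qquad x\in X,\qquad \{x_1,\ldots,x_k\}=X,\qquad
\{x_1,\ldots,x_k\}\in A\qquad(k\geq1),
\]
and those of level $1$ are $X=Y$ and $X\in A$. We reserve the word
\emph{equation} for atoms $\{x_1,\ldots,x_k\}=X$.

We use short names for the purely universal formulae of levels $0$ and $1$ of
\cite{CN15}. A \emph{test} is a formula
$(\forall z_1)\ldots(\forall z_n)\varphi_0$, where $\varphi_0$ is a
propositional combination of level $0$ atoms. A \emph{block} is a formula
$(\forall Z_1)\ldots(\forall Z_m)\varphi_1$, whose \emph{matrix} $\varphi_1$
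is a propositional combination of atoms and tests. Set quantifiers range over
all subsets of $D$. Each test within a block must be \emph{linked}, meaning
that
\begin{equation}\label{eq:link}
\neg\varphi_0\rightarrow\bigwedge_{i=1}^n\bigwedge_{j=1}^m z_i\in Z_j
\end{equation}
is valid. The formulae of \LT{} are the propositional combinations of atoms,
tests, and blocks. By \LS{} we mean those that contain no
enumeration.\footnote{Thus we use condition \eqref{eq:link} of \cite{CN15} for
both languages. The preprint \cite{CN13} states the condition with a
disjunction over $j$. Our upper bounds apply to that variant as well; our
lower bounds are not claimed for it.} We assume that no variable is both free
and bound in a formula.

The \emph{range} $I$ of a test is $Z_1\cap\cdots\cap Z_m$ if the test lies in
a block as above, and $D$ otherwise. A \emph{solution} of the test is an
assignment to $\vec z$ that satisfies $\theta=\neg\varphi_0$. By
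\eqref{eq:link}, all solutions lie in the range, so the negated test can be
written $(\exists\vec z\in I)\theta$. Conversely, for any propositional
combination $\theta$ of level $0$ atoms, writing out the guard
$\vec z\in I$ in this expression gives the negation of a linked test.

We need one result from \cite{CN15}: satisfiability of \LT-formulae is
decidable. Since the language is closed under connectives, so is equivalence.

\begin{definition}
The \emph{length} $|\varphi|$ is the number of occurrences of variables in
$\varphi$. A \emph{translation} of $\varphi$ is a \LS-formula that has the
same models as $\varphi$ and whose free variables are among those of
$\varphi$.
\end{definition}

After double negations are cancelled, $|\varphi|$ is within a constant factor
of the number of symbols of $\varphi$, each variable counting as one symbol.

\section{Types of tuples of sets}\label{sec:types}

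Fix finitely many set and collection variables, including those free in the
formula under discussion, and an interpretation.

\begin{definition}
The \emph{regions} are the Venn regions of the fixed set variables. The
\emph{profile} of $S\subseteq D$ gives, for each region, the number in
$\mathbb N\cup\{\infty\}$ of points of $S$ in it. The \emph{colour} of
$U\subseteq D$ consists of the fixed variables $A$ with $U\in MA$ and the
fixed variables $X$ with $U=MX$. A set with empty colour is \emph{blank}.
The \emph{type} of a tuple $(U_1,\ldots,U_m)$ consists of the equalities among
its members, their colours, and the profile of $U_1\cap\cdots\cap U_m$.
\end{definition}

When we replace a member of a tuple, we replace all of its occurrences.

\begin{lemma}\label{lem:types}
Consider a block without enumerations and without free individual variables.
If one of its tests has a solution for a range $S$, then it has one for every
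range whose profile is pointwise at least that of $S$. The truth value of the
matrix at a tuple depends only on the type of the tuple.
\end{lemma}
\begin{proof}
Within the range, the atoms $z\in Z_j$ are true. The other atoms of a test
have the form $z=z'$ or $z\in X$ with $X$ free. Hence a region-preserving
injection of the values of a solution into the new range gives a solution.
The atoms outside tests are determined by equalities and colours.
\end{proof}

A \emph{counterexample} to a block is a tuple at which its matrix is false.

\begin{lemma}\label{lem:recolour}
Let $\M\models\psi$. There is a finite family $\mathcal W$ of sets with the
following property. Let $P\notin\mathcal W$ have more elements than any
enumeration in $\psi$ has entries, and let $\M'$ differ from $\M$ only in the
collections to which $P$ belongs. If $\M'\not\models\psi$, then some block of
$\psi$ that is true in $\M$ has a counterexample in $\M'$ with $P$ among its
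members.
\end{lemma}
\begin{proof}
Put in $\mathcal W$ the values of the free set variables and the members of
one counterexample to each block false in $\M$. Neither an enumeration nor a
free variable can denote $P$. So the atoms and tests outside blocks keep their
values, and so does each matrix at tuples not containing $P$. In particular,
false blocks stay false. Some true block must therefore become false, at a
tuple containing $P$.
\end{proof}

The last lemma bounds the length of a test that detects the loss of one point.
Let $\theta$ be quantifier-free, and fix the values of all variables except
$\vec z$. Let $G\subseteq S\subseteq D$, where $G$ has finite size $g\geq2$.
A \emph{$G$-map} is a map $\pi:S\to S$ that sends $G$ into $G$ and fixes the
other points. An atom is \emph{inert} if it has the same value under $v$ and
$\pi\circ v$ for all assignments $v$ of $\vec z$ in $S$ and all $G$-maps
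$\pi$. It is \emph{symmetric} if this holds whenever $\pi$ is injective on the
values that $v$ gives to the variables of the atom.

\begin{lemma}\label{lem:merge}
Suppose that all atoms of $\theta$ are symmetric, and that each non-inert atom
has at most $k$ occurrences of variables from $\vec z$, where $k\geq2$. Let
$d\in G$. If $\theta$ has a solution in $S$ but none in $S\setminus\{d\}$,
then $|\theta|\geq g(g-1)/(k-1)$.
\end{lemma}
\begin{proof}
Let $v$ be a solution in $S$. Suppose that two distinct points $a,b\in G$ do
not occur together, as values under $v$, in any non-inert atom. Take a $G$-map
$\pi$ that sends $G$ onto $G\setminus\{d\}$ and identifies only $a$ and $b$.
Then $\pi\circ v$ is a solution in $S\setminus\{d\}$, a contradiction. So, if
the non-inert atoms have $k_1,k_2,\ldots$ occurrences of variables from
$\vec z$, then
$g(g-1)\leq\sum_i k_i(k_i-1)\leq(k-1)|\theta|$.
\end{proof}

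\section{The unordered Cartesian product}\label{sec:prod}

\subsection{A formula of quadratic length}

Let $\mathrm{Hall}_n(Z)$ be the formula
\[
\neg(\exists y_0,\ldots,y_n\in Z)\bigwedge_{i=1}^n
\Big(\bigwedge_{a=0}^n y_a\notin X_i\ \vee\
\bigwedge_{a=0}^{i-1}y_a\neq y_i\Big).
\]

\begin{theorem}\label{thm:produp}
The literal $A=X_1\otimes\cdots\otimes X_n$ is equivalent to the following
\LS-formula of length $O(n^2)$:
\[
(\forall Z)\Big(Z\in A\leftrightarrow\Big(\mathrm{Hall}_n(Z)\wedge
\bigwedge_{i=1}^n(\exists z\in Z)\,z\in X_i\Big)\Big).
\]
\end{theorem}
\begin{proof}
For $S\subseteq Z$, put $N(S)=\{i:S\cap X_i\neq\emptyset\}$. Suppose that
$y_0,\ldots,y_n$ refute $\mathrm{Hall}_n(Z)$, and let $S$ be the set of their
values. Then $y_0$ and the $y_i$ with $i\in N(S)$ are pairwise distinct, so
$|S|>|N(S)|$. Conversely, let $S\subseteq Z$ with $|S|>|N(S)|$. Choose $y_0$
and the $y_i$ with $i\in N(S)$ pairwise distinct in $S$, and put $y_i=y_0$ for
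the other $i$. These values refute $\mathrm{Hall}_n(Z)$.

Thus $\mathrm{Hall}_n(Z)$ says that $|S|\leq|N(S)|$ for all $S\subseteq Z$,
which in particular makes $Z$ finite. By Hall's theorem \cite{Hal35}, this is
equivalent to the existence of an injection $\iota:Z\to\{1,\ldots,n\}$ with
$z\in X_{\iota(z)}$ for all $z\in Z$.

If $Z=\{x_1,\ldots,x_n\}$ with $x_i\in X_i$, then $Z$ meets every $X_i$, and
choosing an index for each element gives such an injection. Conversely, given
$\iota$, put $x_{\iota(z)}=z$ and choose the remaining $x_i$ in $Z\cap X_i$.
\end{proof}

\subsection{Optimality}

Say that $\psi$ \emph{represents the $n$-fold product} if, over every domain,
an assignment to $A,X_1,\ldots,X_n$ extends to a model of $\psi$ on that
domain exactly when $A=X_1\otimes\cdots\otimes X_n$. Such a formula may have
auxiliary free variables of every sort.

\begin{theorem}\label{thm:prodlow}
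Let $2\leq k<n$, and let $\psi$ be a \LT-formula that represents the $n$-fold
product and whose enumerations have at most $k$ entries. Then
$|\psi|\geq n(n-1)/(k-1)$. If, moreover, $\psi$ has no atom
$\{x_1,\ldots,x_j\}\in B$ with $B$ auxiliary, then $|\psi|\geq n(n-1)$.
\end{theorem}
\begin{proof}
Take a model $\M$ of $\psi$ with $D=X_1=\cdots=X_n=\mathbb N$. Then $A$
consists of the nonempty sets of size at most $n$. Let $C$ be the set of
values of the free individual variables. By the infinite Ramsey theorem
\cite{Ram30}, there is an infinite $H\subseteq D\setminus C$, contained in one
region, with the following property. For all $C'\subseteq C$, all $j\leq n$,
and every collection variable $B$ of $\psi$, the truth value of
$C'\cup F\in B$ is the same for all $j$-element sets $F\subseteq H$. The value
of a free set variable either includes $H$ or misses it. In particular, all
$n$-element subsets of $H$ have the same colour, made of collection variables
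only.

Choose $P\subseteq H$ of size $n+1$ outside the family $\mathcal W$ of
Lemma~\ref{lem:recolour}, and obtain $\M'$ by giving $P$ that colour. Then
$P\in M'A$, so $\M'\not\models\psi$. Hence some block true in $\M$ has a
counterexample $\vec U$ in $\M'$ containing $P$. Let $S\subseteq P$ be its
intersection.

We replace $P$ by an $n$-element set $P'\subseteq H$ not occurring in
$\vec U$, so that the intersection $S'$ of the new tuple $\vec U'$ satisfies
\begin{equation}\label{eq:shrink}
S'=S,\qquad\text{or}\qquad |S|\geq n\ \text{ and }\
S'=S\setminus\{d\}\text{ for some }d\in S.
\end{equation}
There are two cases.
\begin{itemize}
\item No $n$-element subset of $P$ occurs in $\vec U$. Take
$P'=P\setminus\{d\}$, with $d\in P\setminus S$ if possible, and with any
$d\in P$ if $S=P$.
\item Some $n$-element subset of $P$ occurs in $\vec U$. Then $|S|\leq n$, and
the members other than $P$ already have intersection $S$. Let $S'=S$ if
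$|S|<n$, and otherwise remove one point from $S$. Complete $S'$ to an
$n$-element set $P'$ with points of $H\setminus P$. There are infinitely many
choices, so we can avoid the members of $\vec U$.
\end{itemize}

The matrix is false at $\vec U$ in $\M'$ and true at $\vec U'$ in $\M$. The
two tuples have the same equalities and colours. The sets $P$ and $P'$ both
miss $C$, and neither is denoted by an enumeration. So the atoms outside tests
have the same values in the two evaluations. The same holds for the atoms
inside tests, when the quantified individuals lie in $S'$. It follows that, at
$\vec U$ in $\M'$, some test has a solution in $S$ and none in $S'$. The
second alternative of \eqref{eq:shrink} must then hold.

Apply Lemma~\ref{lem:merge} to this test, with $G=S\subseteq H$. Atoms without
quantified individuals are inert, and so are $z\in X$, $z\in Z_j$, and $z=x$
with $x$ free. An equation containing a quantified individual is always false:
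each $U_j$ has at least $n>k$ elements, and a free set that meets $H$ is
infinite. There remain the atoms $z=z'$ and $\{x_1,\ldots,x_j\}\in B$. They
are symmetric, the latter by the choice of $H$. This gives the first bound.
The atoms $\{x_1,\ldots,x_j\}\in A$ are always true, hence inert. Under the
additional hypothesis, the lemma therefore applies with $2$ in place of $k$.
\end{proof}

Thus the optimal length in \LS{} is $\Theta(n^2)$, with or without auxiliary
variables. The linear formula of \cite{CN15} uses an enumeration with $n$
entries. Without auxiliary collections, allowing only $n-1$ entries already
forces quadratic length. With them, linear length still requires enumerations
with $\Omega(n)$ entries.

\section{Eliminating local and parametric equations}\label{sec:eq}

\subsection{Local equations}

The right-hand side of a local equation is included in the range of any test
in which it occurs. The test can therefore inspect that set. The upper bound
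below does so by the census technique of complexity theory (see, e.g.,
\cite{Kad89}). The lower bound counts changes of truth value along a chain, as
in Markov's work on negations \cite{Mar58}.

\begin{lemma}\label{lem:cubicup}
If all enumerations of $\varphi$ occur in local equations, then $\varphi$ has
a translation of length $O(|\varphi|^3)$.
\end{lemma}
\begin{proof}
It suffices to rewrite each negated test $(\exists\vec z\in I)\theta$ that
contains an equation in length $O(\ell^3)$, where $\ell$ is its length. An
equation outside tests is treated as the case of an empty $\vec z$. The range
$I$ is $D$ or a single bound variable, so a guard costs $O(1)$ per variable.

Let $Y_1,\ldots,Y_p\subseteq I$ be the right-hand sides of the equations in
$\theta$. Let $l_i$ be the largest number of entries of an enumeration equated
to $Y_i$, and put $N=\sum_i(l_i+1)\leq\ell$. A test of constant length
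distinguishes the cases $|I|\leq1$ and $|I|\geq2$. In the first case, replace
each $\{t_1,\ldots,t_k\}=Y_i$ by $\bigwedge_j t_j\in Y_i$.

Assume $|I|\geq2$. Take new variables $y_{i,a}$, for $0\leq a\leq l_i$,
ranging over $I$, and consider the $N$ conditions
\begin{equation}\label{eq:new}
y_{i,a}\in Y_i\wedge\bigwedge_{b<a}y_{i,b}\neq y_{i,a}.
\end{equation}
For fixed $i$, the number of true conditions is the number of distinct
elements of $Y_i$ among the $y_{i,a}$. The largest possible total is thus
$s^*=\sum_i\min(|Y_i|,l_i+1)$.

For $0\leq s\leq N+1$, the statement that at least $s$ conditions hold has the
form $(\exists\vec u\in I)\gamma_s$, with $\gamma_s$ quantifier-free and of
length $O(N^2)$. Indeed, take a Boolean circuit with $O(N^2)$ gates of fan-in
at most two for this threshold. Represent each input and gate by an equality
between two new individual variables; it can take either truth value because
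$|I|\geq2$. As in \cite{Tse68}, let $\gamma_s$ assert the defining
equivalences of the inputs and gates, and the truth of the output.

Obtain $\theta^*$ from $\theta$ by replacing each $\{t_1,\ldots,t_k\}=Y_i$
with
\[
\bigwedge_{j=1}^k t_j\in Y_i\ \wedge\
\bigwedge_{a=0}^{l_i}\Big(y_{i,a}\in Y_i\rightarrow
\bigvee_{j=1}^k y_{i,a}=t_j\Big).
\]
Then $|\theta^*|=O(\ell^2)$. The replacement is correct whenever $s^*$ of the
conditions \eqref{eq:new} hold. For if $|Y_i|\leq l_i$, every element of $Y_i$
is then among the $y_{i,a}$; and if $|Y_i|>l_i$, both formulae are false.
Consequently $(\exists\vec z\in I)\theta$ is equivalent to
\[
\bigvee_{s=0}^N\Big(\neg(\exists\vec y,\vec u\in I)\gamma_{s+1}\ \wedge\
(\exists\vec y,\vec u,\vec z\in I)(\gamma_s\wedge\theta^*)\Big),
\]
since only the disjunct with $s=s^*$ can hold. This has length $O(\ell^3)$.
\end{proof}

For the lower bound we use the following set former $\kappa_n$. It has length
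$O(n)$, and its single equation is local and makes the test linked:
\begin{multline*}
(\forall Z)\Big(Z\in A\leftrightarrow(\exists\vec u,\vec v)
\Big(\{u_1,v_1,\ldots,u_n,v_n\}=Z\\
{}\wedge\bigwedge_{i=1}^n\big(u_i\notin Y\wedge
(v_i\in Y\rightarrow u_i\in X_i)\big)\Big)\Big).
\end{multline*}

\begin{lemma}\label{lem:cubiclow}
For $n\geq3$, every translation $\psi$ of $\kappa_n$ has length at least
$n(n-1)(n-2)/3$.
\end{lemma}
\begin{proof}
Let $D$ be the disjoint union of infinite sets $X_1,\ldots,X_n,Y,E$, and let
$\M$ interpret $A$ as $\kappa_n$ prescribes. Each member of $A$ is finite, and
its number of points in $Y$ is at most the number of sets $X_i$ that it meets.
Moreover, for $j\geq1$, the collection $A$ contains every set made of $j$
points of $Y$ and one point from each of $j$ different sets $X_i$.

Fix $1\leq k\leq n-2$. Choose $P_k$ outside the family $\mathcal W$ of
Lemma~\ref{lem:recolour}, made of $k+1$ points of $Y$ and one point from each
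of $X_1,\ldots,X_k$. Let $P_k^-$ be $P_k$ with one point of $Y$ removed. Then
$P_k\notin A$ and $P_k^-\in A$. Adding $P_k$ to $A$ gives an interpretation
$\M'$ that falsifies $\psi$. So a block true in $\M$ has a counterexample
$\vec U$ in $\M'$ containing $P_k$. By Lemma~\ref{lem:types}, the type of
$\vec U$ is not realized in $\M$. Let $S$ be its intersection.

Suppose that $S\neq P_k$. Replace the infinite blank members by sets
$S\cup E'$, with a different infinite $E'\subseteq E$ for each. These are
blank, and the type is unchanged because $P_k$ misses $E$. There is a member
$U\neq P_k$. It is finite, or the value of a set variable, or of the form
$S\cup E'$. Hence $U\cap X_i$ is finite for some $i\in\{k+1,k+2\}$. Choose
$x\in X_i\setminus U$ such that $P_k\cup\{x\}$ is not a member. Replacing
$P_k$ by $P_k\cup\{x\}\in MA$ keeps the intersection and realizes the type in
$\M$, a contradiction.

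So $S=P_k$, and all other members properly include $P_k$. Replacing $P_k$ by
$P_k^-$ gives a tuple in $\M$ with the same equalities and colours, and with
intersection $P_k^-$. The matrix changes value. By Lemma~\ref{lem:types}, some
test $\theta_k$ of the block has a solution for the range $P_k$ and none for
$P_k^-$. Apply Lemma~\ref{lem:merge} with $G=P_k\cap Y$. Only atoms $z=z'$
can fail to be inert, so $|\theta_k|\geq k(k+1)$.

If $k<k'$, the profile of $P_k$ is pointwise at most that of $P_{k'}^-$. So
$\theta_k$ has a solution for $P_{k'}^-$, whereas $\theta_{k'}$ has none. The
tests $\theta_k$ are therefore distinct, and
$|\psi|\geq\sum_{k=1}^{n-2}k(k+1)=n(n-1)(n-2)/3$.
\end{proof}

The two lemmas give the following result.

\begin{theorem}\label{thm:cubic}
For \LT-formulae of length at most $L$ whose enumerations all occur in local
equations, a translation always exists, and the worst-case length of a
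shortest one is $\Theta(L^3)$.\qed
\end{theorem}

\subsection{Parametric equations}

A linked test cannot inspect the part of a free set that lies outside its
range. Information about that part has to be supplied by a case distinction,
and we show that exponentially many cases may be needed. Put
\[
\eta_n\ =\ (\forall Z)\Big(Z\in A\rightarrow
(\exists z\in Z)\bigvee_{i=1}^n\{z\}=X_i\Big).
\]

\begin{lemma}\label{lem:explow}
For $n\geq2$, every translation $\psi$ of $\eta_n$ has at least
$\binom{n}{\lfloor n/2\rfloor}$ blocks.
\end{lemma}
\begin{proof}
Let $D$ consist of distinct points $d_1,d_1',\ldots,d_n,d_n'$ and an infinite
set $E$ of further points. Fix $e_0\in E$. Let $\mathcal J$ be the family of
subsets of $\{1,\ldots,n\}$ of size $\lfloor n/2\rfloor$, and put
$P_K=\{e_0\}\cup\{d_i:i\in K\}$ for $K\in\mathcal J$. For
$\mathcal F\subseteq\mathcal J$ and $J\in\mathcal J$, define
$\M(\mathcal F,J)$ by
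\[
A=\{P_K:K\in\mathcal F\},\qquad
X_i=\begin{cases}\{d_i,d_i'\}&\text{if }i\in J,\\
\{d_i\}&\text{otherwise.}\end{cases}
\]
It satisfies $\eta_n$ exactly when no $K\in\mathcal F$ is included in $J$,
that is, when $J\notin\mathcal F$.

The types realized by tuples with a member in $A$ do not depend on $J$. To see
this, take such a tuple, with intersection $S$, and change $J$. Keep the
members in $A$, and replace the old value of each $X_i$ by the new one.
Replace the blank members by sets $S\cup\{e\}$, with distinct
$e\in E\setminus\{e_0\}$. The intersection is still $S$, and the type is
unchanged.

The types realized by tuples with no member in $A$ do not depend on
$\mathcal F$. Given such a tuple, choose $e\in E$ such that no member meets
$E$ in exactly $\{e\}$. Transposing $e$ and $e_0$ gives a tuple of the same
type containing no $P_K$. Its type is the same for every $\mathcal F$.

By Lemma~\ref{lem:types}, the truth value of the $b$th block of $\psi$ thus
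has the form $\alpha_b(\mathcal F)\wedge\alpha'_b(J)$. The atoms and tests
outside blocks depend only on $J$. Hence the vector
$(\alpha_b(\mathcal F))_b$ determines, for every $J$, whether
$J\in\mathcal F$. It must take $2^{|\mathcal J|}$ values, so there are at
least $|\mathcal J|$ blocks.
\end{proof}

\begin{theorem}\label{thm:exp}
For \LT-formulae of length at most $L$ whose enumerations all occur in local
or parametric equations, a translation always exists, and the worst-case
length of a shortest one is $2^{\Theta(L)}$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:explow}, as $|\eta_n|=O(n)$.

For the upper bound, first write out all guards, so that replacing atoms
preserves linkedness. For each right-hand side $X$ of a parametric equation,
let $l_X$ be the largest number of entries equated to it. Distinguish cases
according to the numbers $\min(|X|,l_X+1)$. There are
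$\prod_X(l_X+2)\leq2^L$ cases, each described by tests outside blocks, of
total length $O(L^2)$.

Fix a case and a parametric equation $\{t_1,\ldots,t_k\}=X$. If $|X|=s$ with
$1\leq s\leq k$, replace the equation by the quantifier-free statement that
all $t_j$ belong to $X$ and some $s$ of them are pairwise distinct. Otherwise
replace it by $t_1\neq t_1$. The disjunction over all cases has length
$2^{O(L)}$ and only local equations. Now apply Lemma~\ref{lem:cubicup}.
\end{proof}

\section{The translation problem for \LT-formulae}\label{sec:undec}

We associate with each two-counter machine $\Mach$ a formula $\varphi_\Mach$
that contains one singleton and has a translation exactly when $\Mach$ halts.

In the intended models, certain sets record steps of $\Mach$. Intersecting a
record with a set $V_0$ displays the configuration before the step, and
intersecting it with a set $V_1$ displays the configuration after it. One of
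$V_0,V_1$ is selected, and the singleton tells which. A formula without
enumerations has to infer this from the configurations displayed. It can do so
if the computation ends. If the computation is infinite, a shift in time makes
the two choices indistinguishable.

\subsection{Construction of the formula}

Let $\Mach$ have states $1,\ldots,h$, with $h\geq2$. Each state $q<h$ has one
instruction. It either increments a counter and jumps, or tests a counter for
zero, decrements it if it is positive, and jumps according to the outcome.
State $h$ has no instruction. Configurations are vectors
$(q,n_1,n_2)\in\mathbb N^3$, with coordinates numbered $0,1,2$. Deciding
whether the run from $\bc_0=(1,0,0)$ reaches state $h$ is
$\Sigma^0_1$-complete \cite{Min67}.

A \emph{rule} is a triple $(\ba,\bb,J)$ with
$\ba,\bb\in\{0,\ldots,h\}^3$ and $0\in J\subseteq\{0,1,2\}$. It leads from
$\ba+\bw$ to $\bb+\bw$ for each $\bw$ that vanishes on $J$. An increment, a
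decrement, and a successful zero test of the first counter, going from $q$ to
$q'$, are given respectively by
\[
\big((q,0,0),(q',1,0),\{0\}\big),\quad
\big((q,1,0),(q',0,0),\{0\}\big),\quad
\big((q,0,0),(q',0,0),\{0,1\}\big).
\]
The second counter is treated likewise. Add the \emph{start rule}
$(\mathbf 0,\bc_0,\{0,1,2\})$ and the \emph{idle rule}
$(\mathbf 0,\mathbf 0,\{0,1,2\})$. List all these rules as
$(\ba_\rho,\bb_\rho,J_\rho)$, for $1\leq\rho\leq r$, with the start rule
first. From a configuration, the rules lead only to its successor, if it has
one.

We use set variables $X_0,X_1,X_2,Y,F,R$ and six collection variables, named
below. Write $X=X_0\cup X_1\cup X_2$ and
\[
\|U\|=\big(|U\cap X_0|,\,|U\cap X_1|,\,|U\cap X_2|\big).
\]
Let $\beta$ be the conjunction of the following conditions.
\begin{enumerate}
\item[(B1)] The sets $X_0,X_1,X_2,Y,F,R$ are pairwise disjoint, and
$|Y|=2$, $|F|=1$, $|R|=r$. Write $F=\{f\}$.

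\item[(B2)] $\col{mask}$ has exactly two members, $H_0$ not containing $f$ and
$H_1$ containing $f$. Each has exactly $h$ points in every $X_i$, one point in
$Y$, and $r$ points in $R$. Their intersection misses $X\cup Y$. Write
$y_\varepsilon$ for the point of $H_\varepsilon\cap Y$.

\item[(B3)] $\col{flag}$ has exactly two members, and they are disjoint. One
consists of a point of $Y$, and the other of $f$ and a point of $Y$. The
intersection of some member of $\col{flag}$ with some member of $\col{mask}$
meets both $F$ and $Y$.

\item[(B4)] $\col{view}$ has exactly one member $V$. It is included in
$X\cup Y$, meets $Y$, and is disjoint from some member of $\col{mask}$. Every
one-element subset of $X$ belongs to $\col{in}$ or to $\col{out}$. Every
member of $\col{in}$ meets $V$, and $\col{out}$ has at most $3h$ members.

\item[(B5)] Each member of $\col{rec}$ that misses $R$, called a
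\emph{decoy}, has more than $2h$ points in $X_0$. Each other member $U$,
called a \emph{record}, contains $f$ and satisfies, for $\rho=|U\cap R|$,
\[
\|U\cap H_0\|=\ba_\rho,\qquad \|U\cap H_1\|=\bb_\rho,\qquad
\|U\|_i=(\ba_\rho+\bb_\rho)_i\quad(i\in J_\rho).
\]
Some record has $\rho=1$.
\end{enumerate}

\begin{lemma}\label{lem:beta}
The conjunction $\beta$ is expressed by a \LS-formula, computable from
$\Mach$, with no free individual variables. In every model of $\beta$:
\begin{itemize}
\item[(a)] $\col{flag}=\{\{y_0\},\{y_1,f\}\}$;
\item[(b)] $V$ is one of the sets
$V_\varepsilon=(X\cup Y)\setminus H_{1-\varepsilon}$, $\varepsilon\in\{0,1\}$;
\item[(c)] if $U$ is a record with $|U\cap R|=\rho$, then rule $\rho$ leads
from $\|U\cap V_0\|$ to $\|U\cap V_1\|$, where infinite coordinates are
allowed.
\end{itemize}
\end{lemma}
\begin{proof}
Condition (B1) needs only tests. A negated block can say that there are sets,
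with prescribed equalities and colours, whose intersection has at least or at
most given finite numbers of points in given unions of regions. Conditions
(B2)--(B5) are propositional combinations of such statements. This needs
comment only for the first two equalities in (B5). If $U$ is a record and
$H\in\col{mask}$, then $U\cap H$ has $\rho$ points in $R$, and it contains $f$
exactly when $H=H_1$. So the profile of $U\cap H$ itself shows which value of
$\|U\cap H\|$ is required. For a decoy $U$, the set $U\cap H$ misses $R$, and
nothing is required.

For (a), the last clause of (B3) forces the member containing $f$ to be
$\{y_1,f\}$. The other member is disjoint from it, and $Y=\{y_0,y_1\}$.

For (b), let $V$ miss $H_{1-\varepsilon}$. The singleton of each point of
$X\setminus V$ lies in $\col{out}$, so
$|X\setminus V|\leq3h=|X\cap H_{1-\varepsilon}|$. Hence
$X\setminus V=X\cap H_{1-\varepsilon}$. Also $V\cap Y=\{y_\varepsilon\}$.

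For (c), put $\bw=\|U\setminus(H_0\cup H_1)\|$. It vanishes on $J_\rho$, and
the two vectors are $\ba_\rho+\bw$ and $\bb_\rho+\bw$.
\end{proof}

We call $\|U\cap V_0\|$ the \emph{source} of the record $U$, and
$\|U\cap V_1\|$ its \emph{target}. Put $\varphi_\Mach=\beta\wedge\delta$,
where $\delta$ is either of the equivalent formulae
\begin{gather}
(\forall Z)\big(Z\in\col{view}\rightarrow
\neg(\exists z\in Z)\,\{z\}\in\col{flag}\big),\label{eq:d1}\\
(\forall Z_1)(\forall Z_2)\big(Z_1\in\col{flag}\wedge Z_2\in\col{view}
\rightarrow\neg(\exists z\in Z_1\cap Z_2)\,\{z\}=Z_1\big).\label{eq:d2}
\end{gather}
In a model of $\beta$, the formula $\delta$ says that $y_0\notin V$, that is,
$V=V_1$.

\subsection{Correctness of the construction}

\begin{lemma}\label{lem:halt}
If $\Mach$ halts, then $\varphi_\Mach$ has a translation.
\end{lemma}
\begin{proof}
Let $\bc_0,\ldots,\bc_\tau$ be the run of $\Mach$. For a configuration $\bc$,
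consider the following \LS-formulae:
\begin{itemize}
\item $\mathrm{Src}(\bc)$: for some $\rho\in\{1,\ldots,r\}$, there is
$U\in\col{rec}$ with $|U\cap R|=\rho$ and $\|U\|=\bc+\bb_\rho$;
\item $\mathrm{Seen}(\bc)$: there are $U\in\col{rec}$ and $V\in\col{view}$
with $\|U\cap V\|=\bc$.
\end{itemize}
Put
\[
\chi=\bigvee_{t=0}^{\tau}\big(\mathrm{Seen}(\bc_t)\wedge
\neg\mathrm{Src}(\bc_t)\big).
\]
Work in a model of $\beta$. The formula $\mathrm{Src}(\bc)$ says that $\bc$ is
the source of a record. A decoy has more than $h$ points in $V\cap X_0$, so it
cannot witness $\mathrm{Seen}(\bc)$. Hence $\mathrm{Seen}(\bc)$ says that
$\bc$ is a source if $V=V_0$, and that it is a target if $V=V_1$.

If $V=V_0$, then $\chi$ is false. Suppose that $V=V_1$. No rule applies to
$\bc_\tau$, so there is a least $t\leq\tau$ such that $\bc_t$ is not a source.
If $t=0$, then $\bc_t$ is the target of a record of the start rule. If $t>0$,
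it is the target of any record with source $\bc_{t-1}$. So $\chi$ is true.
Therefore $\beta\wedge\chi$ is a translation of $\varphi_\Mach$.
\end{proof}

\begin{lemma}\label{lem:loop}
If $\Mach$ does not halt, then $\varphi_\Mach$ has no translation.
\end{lemma}
\begin{proof}
Let $\bc_0,\bc_1,\ldots$ be the run, and put $\bc_t=\mathbf 0$ for $t<0$. For
every $t\in\mathbb Z$, some rule leads from $\bc_t$ to $\bc_{t+1}$.

Let $D$ be the disjoint union of countably infinite sets $X_0,X_1,X_2,E$ and
of sets $Y,F,R$ as in (B1). Choose $H_0,H_1\subseteq D\setminus E$ as in (B2),
and put $\col{mask}=\{H_0,H_1\}$ and $\col{flag}=\{\{y_0\},\{y_1,f\}\}$. For
each $t\in\mathbb Z$, choose a finite set $P_t\subseteq X\cup R\cup F$ that
meets the requirements on records in (B5), with source $\bc_t$ and target
$\bc_{t+1}$. This is possible because the entries of the rules are at most
$h$. Let $\col{rec}$ consist of the $P_t$ and of all finite subsets of $X$
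with more than $2h$ points in $X_0$.

Complete these data to two interpretations $\M_0$ and $\M_1$. In
$\M_\varepsilon$, put $\col{view}=\{V_\varepsilon\}$, and let $\col{in}$ and
$\col{out}$ consist of the singletons of the points of $X\cap V_\varepsilon$
and of $X\setminus V_\varepsilon$, respectively. Both interpretations satisfy
$\beta$, and only $\M_1$ satisfies $\varphi_\Mach$. The set variables have the
same values and colours in both. By Lemma~\ref{lem:types}, it suffices to show
that every type realized in $\M_\varepsilon$ is realized in
$\M_{1-\varepsilon}$.

Call a set \emph{sensitive} if its colours in the two interpretations differ.
The sensitive sets are $V_0$, $V_1$, and the singletons of the points of
$X\cap(H_0\cup H_1)$. All are included in $W=X\cup Y$. A tuple without
sensitive members has the same type in both interpretations. So take a tuple
in $\M_\varepsilon$ with a sensitive member, and let $S\subseteq W$ be its
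intersection. Note that every set meeting $E$ is blank in both
interpretations.

\smallskip\noindent
\textbf{Case 1: no member is a record.}
Let $\sigma$ be an involution of $W$ that preserves $X_0,X_1,X_2,Y$, exchanges
$H_0\cap W$ with $H_1\cap W$, and fixes the other points. It exchanges $V_0$
and $V_1$. Replace each member $U$ by a set $U'$ as follows.
\begin{itemize}
\item The values of the six set variables are kept.
\item The two members of $\col{mask}$ are exchanged, and so are the two
members of $\col{flag}$.
\item If $U$ is $V_0$, $V_1$, a one-element subset of $X$, or a decoy, then
$U'=\sigma(U)$.
\item Every other $U$ is blank. Put $U'=\sigma(U\cap W)\cup\{e_U\}$, with
distinct points $e_U\in E$.
\end{itemize}
This replacement is injective, and the colour of $U'$ in $\M_{1-\varepsilon}$
is that of $U$ in $\M_\varepsilon$. In all cases
$U'\cap W=\sigma(U\cap W)$. The image of a sensitive member is included in
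$W$. So the new intersection is $\sigma(S)$, which has the profile of $S$.

\smallskip\noindent
\textbf{Case 2: some member is a record.}
Then $S$ is a finite subset of $X$. Replace the blank members by sets
$S\cup\{e\}$, with distinct $e\in E$. Since records miss $E$, the type in
$\M_\varepsilon$ is unchanged. Call a member \emph{thin} if it has finitely
many points in $X_0$. Every member other than $V_\varepsilon$ and $X_0$ is now
thin.

Suppose that there are at least two distinct thin members. Replace each record
$P$ in the tuple by the decoy $(P\cap X)\cup N_P$. Here the sets
$N_P\subseteq X_0$ have $2h+1$ points, are pairwise disjoint, and miss all the
thin members. Equalities and colours are preserved. Each $N_P$ misses some
other member of the new tuple, so the intersection is still $S$. The new tuple
has the same type and contains no record. Either it has no sensitive member or
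Case~1 applies.

Otherwise, the members are one record $P_t$ and possibly $V_\varepsilon$ and
$X_0$. If $V_\varepsilon$ is absent, no member is sensitive. If it is present,
replace it by $V_{1-\varepsilon}$. At the same time, replace $P_t$ by
$P_{t-1}$ if $\varepsilon=0$, and by $P_{t+1}$ if $\varepsilon=1$. Records
miss $Y$, and
\[
\|P_s\cap V_0\|=\bc_s=\|P_{s-1}\cap V_1\|\qquad(s\in\mathbb Z).
\]
So the profile of the intersection is preserved, whether or not $X_0$ is a
member.
\end{proof}

\begin{theorem}\label{thm:nonrec}
The set of \LT-formulae that have a translation is $\Sigma^0_1$-complete.
There is no recursive function $g$ such that each formula $\varphi$ in this
set has a translation of length at most $g(|\varphi|)$.

Both statements hold already for formulae whose only enumeration is in a
single atom $\{z\}\in A$. They also hold for formulae whose only enumeration
is in a single atom $\{z\}=Z_1$, within a block with prefix
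$(\forall Z_1)(\forall Z_2)$.
\end{theorem}
\begin{proof}
Linkedness and equivalence are decidable, so the set is recursively
enumerable. By Lemmas~\ref{lem:halt} and~\ref{lem:loop}, the map
$\Mach\mapsto\varphi_\Mach$ reduces the halting problem to it. Choosing
\eqref{eq:d1} or \eqref{eq:d2} for $\delta$ gives the two restricted classes.

Suppose that a recursive bound $g$ held on either class. Up to renaming bound
variables and cancelling double negations, only finitely many formulae have
length at most $g(|\varphi_\Mach|)$ and free variables among those of
$\varphi_\Mach$. They can be listed effectively. Checking whether one of them
is a translation of $\varphi_\Mach$ would decide whether $\Mach$ halts.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Finite enumerations shorten the unordered Cartesian product from quadratic to
linear length, and no further. Over all formulae, the worst-case cost of a
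translation is cubic for local equations and exponential once parametric
equations are admitted. For each of the two remaining kinds of atoms, it
exceeds every recursive bound.

Only the lower bound for the product has been proved in the presence of
auxiliary variables. The distinction matters for Theorem~\ref{thm:nonrec}: an
auxiliary collection, defined to contain exactly the one-element sets,
removes the enumeration from \eqref{eq:d2} at constant cost. It would be of
interest to find the exact cost of eliminating local and parametric equations
when such variables are allowed. We also do not know whether, with auxiliary
collections, the order $n^2/k$ in Theorem~\ref{thm:prodlow} is attained for
every $k<n$.

\end{document}
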